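# Limits of Exactly Safe Neural Network Controllers via Curved Seams

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a verified control envelope, a complete verifier can check whether a neural network (NN) obeys it on the entire controllable region. We ask when *any* NN does. For bounded semialgebraic envelopes with finitely many actions, and NNs evaluated in exact real arithmetic, we give a necessary and sufficient condition and show that it is decidable. It applies to *gated* NNs, which may have any size and may mix ReLU, sigmoid, tanh, softplus, softmax, SiLU, exact GELU and threshold units. The only obstruction is a *curved seam*, along which the controller is forced to switch actions. A second decidable criterion settles the piece-wise linear case.

The obstruction occurs in the vertical airborne collision avoidance benchmark. For level intruders and the full set of advisories, a gated NN that is safe on all controllable states exists if and only if the analyzed time to conflict starts at $\tau^*\approx6.10$ s or later. The standard range starts at 6 s. On that range, every gated NN causes an avoidable near collision on a nonempty open set of states, although one squaring neuron would prevent this. The result concerns exact safety. In the same setting, once a margin $\varepsilon$ is conceded, the least number of hyperplanes of a piece-wise linear controller is $\Theta(\varepsilon^{-1/3})$, and the least number of neurons is $\Theta(\log(1/\varepsilon))$.

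## 1 Introduction

When a verifier rejects an NN controller, the usual response is to retrain or enlarge the NN. This assumes that some NN would pass. Is that true whenever the control problem itself has a provably safe solution?

The work of Teuber, Mitsch and Platzer [1] makes the question precise. Their method VerSAILLE turns a control envelope, proved safe in differential dynamic logic, into a polynomial input-output specification. Their verifier Mosaic decides such specifications exactly for piece-wise linear NNs. One motive for exactness is to cover the whole controllable region, whose boundary is lost to approximation. We show that approximation inside the NN can defeat this goal even when the verifier is exact, and that this happens for the system in their main case study.

**Overview.** Call a state a *seam point* if no single action is allowed throughout the controllable states near it. A safe controller must switch actions at every seam point. Common activation functions can approximate a curved algebraic seam arbitrarily well, but cannot follow it exactly. Conversely, we show that GELU networks overcome every other degeneracy of an envelope, including tangencies of any order.

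**Contribution.** All envelopes below are bounded, semialgebraic and have finitely many actions.

- We characterize the envelopes that a gated NN can implement and show that the criterion is decidable (Theorem 4). GELU units followed by sign tests suffice whenever any gated NN does.
- We give a decidable criterion for piece-wise linear NNs, the class that Mosaic verifies. They implement strictly fewer envelopes (Theorem 8).
- For each of the nine collision avoidance scenarios, on the standard input range, we determine whether a gated NN can obey the envelope on the whole controllable region (Theorem 9). With level intruders, five scenarios admit one and four do not. With climbing or descending intruders and absolute advised speeds, none does.
- For the four impossible level-flight scenarios, we prove tight bounds on the cost of a margin (Theorem 10).

**Running Example.** An aircraft must pass above or below an intruder. At some states both maneuvers have exactly zero clearance. If the intruder is slightly lower, only climbing works. If it is slightly higher, only descending works. Julian et al. [2] observed such points and remarked, without proof, that no NN would switch correctly at all of them in practice. We show that the answer depends on the shape these points form.

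## 2 Background

### 2.1 Control Envelopes

**Definition 1 (Envelope).** An *envelope* is a tuple of bounded semialgebraic sets $S_1,\dots,S_k\subseteq\mathbb R^I$. Action $a$ is *allowed* on $S_a$. The *controllable region* is $X=\bigcup_aS_a$, and $B_a=X\setminus S_a$. A controller $c:\mathbb R^I\to\{1,\dots,k\}$ *implements* the envelope if $z\in S_{c(z)}$ for all $z\in X$.

In VerSAILLE, $X$ corresponds to the invariant restricted to the input range, and the controller monitor defines the sets $S_a$. Implementing the envelope means that the verification query is unsatisfiable. For decidability statements, envelopes are given by formulas with rational coefficients.

**Running Example.** A state consists of the intruder's relative altitude $h$, the own vertical speed $v$, the intruder's constant vertical speed $u$, and the time $\tau$ until horizontal separation is lost. Units are feet and seconds, and $h'=u-v$. A *near mid-air collision* (NMAC) occurs if $|h|\le h_p=100$ at some time in $[\tau,\tau+W]$. The window $W\in[0,\infty]$ is fixed and arbitrary.

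The advisory Clear-of-Conflict (COC) requests nothing. Every other advisory $a$ has a sense $w=\pm1$, a target speed $V_a\in\{0,25,125/3\}$ and an acceleration $A_a\in\{g/4,g/3\}$, where $g=32.2$. Put
$$n_a(v,t)=w\min(V_a,\;wv+A_at),\qquad H_a(v,t)=\int_0^tn_a(v,s)\,ds.$$
Advisory $a$ is allowed if
$$w\,\big(H_a(v,t)-h-ut\big)>h_p\quad\text{for all }t\in[\tau,\tau+W].\tag{1}$$
COC is never allowed. For $u=0$, (1) is the verified region of Jeannin et al. [3], restated in [4, Def. 3.1] and used in [1]. For $u\neq0$, it reads target speeds as absolute speeds.

The *nominal pilot* accelerates at $wA_a$ while $wv<V_a$. Otherwise, and under COC, the pilot keeps $v$ constant. Under a fixed advisory this gives $wv(t)\ge wn_a(v,t)$, so keeping an allowed advisory avoids an NMAC.

The input range is $|h|\le8000$, $|v|\le100$ and $\tau_0\le\tau\le40$. The standard range has $\tau_0=6$ [1, 2]. *Level flight* means $u=0$, with three inputs. *General flight* means $|u|\le100$, with four.

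### 2.2 Neural Network Controllers

Let $\Phi$ be the standard normal distribution function.

**Definition 2 (Gated NN).** A *gated NN* is a finite straight-line program. Its nodes are *values*, and some values are also *gates*:

1. Inputs are values. Real constants are gates.
2. The sum of two values is a value, and so is the product of a gate and a value.
3. Sums, products and quotients of gates are gates. The logarithm of a gate is a value.
4. For a value $y$, the nodes $e^y$, $\sin y$, $\Phi(y)$ and the *threshold unit* $\mathbf 1[y>0]$ are gates.

Denominators must be nonzero and arguments of logarithms positive. The chosen action is an arbitrary function of the outputs of the threshold units.

This covers ReLU, max pooling, ELU, sigmoid, tanh, softplus, softmax, SiLU and $\mathrm{GELU}(y)=y\Phi(y)$, in any combination. It covers a final argmax with any fixed tie-breaking rule. It does not provide products of two arbitrary values, layer normalization, arctan, or the cubic approximation of GELU.

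A controller is *piece-wise linear with $n$ hyperplanes* if its action depends only on the signs of $n$ nonconstant affine functions. Every piece-wise linear NN followed by argmax is of this form, and every such controller is gated. Piece-wise polynomial NNs implement every envelope, because they can evaluate the polynomials that define it.

## 3 Seams: Implementability by Gated Networks

A switch can be forced inside a lower-dimensional affine subspace, so seams must be defined for each subspace.

**Definition 3 (Seam).** The *seam* of an affine subspace $L\subseteq\mathbb R^I$ of positive dimension is
$$K(L)=\bigcap_a\overline{B_a\cap L}.$$
It is *curved* if it is not contained in finitely many hyperplanes of $L$.

**Theorem 4 (Seam Criterion).** For every envelope, the following are equivalent:

1. Some gated NN implements it.
2. It is implemented by a controller whose action depends only on the signs of the outputs of a GELU network.
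3. It has no curved seam.

These conditions are decidable.

All proofs are in Appendix A. Necessity rests on the following tool. A *Nash arc* is an analytic semialgebraic map from an open interval.

**Lemma 5 (Local Constancy).** Let $\gamma$ be a Nash arc in $\mathbb R^d$ that lies in no hyperplane. Every gated NN on $\mathbb R^d$ chooses a constant action on a neighborhood of some point of $\gamma$.

Sufficiency needs more than universal approximation, because the available tolerance tends to zero near a seam. We therefore let the NN compute its own step size $\eta$ and use it in finite differences.

**Lemma 6 (Approximation with Variable Precision).** Let $P_1,\dots,P_s$ be polynomials and $Y\subset\mathbb R^d$ be compact. There are $k\ge1$, a positive continuous function $\psi$ and GELU networks $G_i$ such that
$$G_i(z,\eta)=\eta^k\,\psi(z)\,\big(P_i(z)+O(\eta)\big)$$
uniformly on $Y$ as $\eta\downarrow0$.

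The common positive factor does not affect comparisons. If the seam lies in finitely many hyperplanes, the NN can make $\eta$ vanish on them to any prescribed order. The hyperplanes themselves are handled recursively.

**Running Example.** In level flight with all advisories available, the seam contains an arc of the intersection of two quadrics in $(h,v,\tau)$-space. This arc lies in no plane. It ends at $\tau\approx6.10$, where the own speed reaches the strongest target speed.

## 4 Flags: Implementability by Piece-wise Linear Networks

Piece-wise linear controllers can also fail at tangencies. To detect them, we record successive directions of approach to a point.

**Definition 7 (Flag).** A *flag* $F=(p;e_1,\dots,e_r)$ consists of a point and $r\ge0$ orthonormal vectors in $\mathbb R^I$. Put
$$F_\varepsilon=\Big\{p+\sum_it_ie_i\;:\;0<t_1<\varepsilon,\ \ 0<t_{i+1}<\varepsilon t_i\ \text{ for }i<r\Big\}.$$
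For $r=0$, this set is $\{p\}$.

**Theorem 8 (Flag Criterion).** An envelope has a piece-wise linear implementation if and only if, for every flag $F$, there are $\varepsilon>0$ and an action $a$ with $F_\varepsilon\cap B_a=\emptyset$. This condition is decidable. Already for two inputs and two actions, it is strictly stronger than the absence of curved seams.

## 5 Case Study: Airborne Collision Avoidance

The previous advisory determines which advisories are available [2, Table 2]. This gives nine scenarios. Each has a strongest climb advisory and a strongest descent advisory, with common parameters $(V,A)$. Define $\tau^*$ by $\int_0^{\tau^*}\min(At,2V)\,dt=2h_p$.

| Previous advisory | Type | $(V,A)$ | $\tau^*$ | Level flight | General flight |
|---|---|---|---|---|---|
| COC, DNC, DND | weak | $(25,\,g/4)$ | 7.11 | yes | **no** |
| DES1500, CL1500 | weak | $(25,\,g/3)$ | 6.33 | yes | **no** |
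| SDES1500, SCL1500, SDES2500, SCL2500 | strong | $(125/3,\,g/3)$ | 6.10 | **no** | **no** |

*Table 1: Whether some gated NN implements the envelope for $\tau_0=6$. Values of $\tau^*$ are rounded.*

**Theorem 9 (Implementability of Collision Avoidance).**

**(a)** Let $0\le\tau_0<\tau^*$. Consider level flight in a strong scenario, or general flight in any scenario. No gated NN implements the envelope.

Moreover, for every gated NN over the available advisories and every $T>0$, there is a nonempty open set of controllable states from which following the NN's advisory for $T$ seconds leads the nominal pilot into an NMAC. This holds for all later advisories with $V_a\le V$ and $A_a\le A$, and for COC. In the strong scenarios, that includes every advisory.

**(b)** Consider level flight with $\tau_0\ge6$. If the scenario is weak or $\tau_0\ge\tau^*$, a piece-wise linear controller with five hyperplanes implements the envelope.

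**(c)** In level flight with $\tau_0\ge6$, every scenario is implemented by an NN with ReLU units, threshold units and one squaring neuron.

**Margins.** Call a controller *$\varepsilon$-safe* if it issues an allowed advisory at every state in the range where some advisory satisfies (1) even with $h_p+\varepsilon$ in place of $h_p$.

**Theorem 10 (Cost of a Margin).** Consider level flight in a strong scenario with $\tau_0=6$, and let $\varepsilon\downarrow0$. The least number of hyperplanes of an $\varepsilon$-safe piece-wise linear controller is $\Theta(\varepsilon^{-1/3})$. Among $\varepsilon$-safe NNs made of ReLU and threshold units, the least number of units is $\Theta(\log(1/\varepsilon))$.

**Scope.** The lower bounds concern real-valued states and the whole controllable region. By Theorem 10, the failures in level flight can be confined to an arbitrarily thin layer. A query with a smaller invariant, or one that exempts COC as in [1], can be passed without implementing the envelope in our sense. We therefore do not claim that the particular NNs rejected in [1] cannot be repaired for those queries. In weak scenarios, a later strengthening may avert the NMAC in (a), although the envelope has already been violated.

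## 6 Related Work

**Collision Avoidance.** The closest observation is that of Julian et al. [2]. They traced many counterexamples to points where the unsafeable regions of two advisories meet, and proposed a relaxed specification. Theorem 9(a) proves an impossibility of this kind for NNs of unbounded size. In strong scenarios it allows for all later strengthening and reversal. Part (b) shows that meeting points alone are no obstruction. Robustness of envelopes under finite precision is studied in [5].

**Obstructions to Safe Feedback.** Topological arguments can rule out continuous safe feedback laws [6, 7]. Our controllers may be discontinuous, and a safe semialgebraic controller always exists.

**Exact Representation.** Acquistapace, Andradas and Broglia [8] decide generic separation of semialgebraic sets by a polynomial. Theorems 4 and 8 give exact separation criteria for two classes of NNs. Mis et al. [9] design a special architecture that represents all bounded semialgebraic functions. Verifying a given NN with exponential-type activations is tied to Tarski's exponential function problem [10]. Deciding whether a suitable gated NN exists needs only real algebra.

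**Related Techniques.** Lemma 5 and its supporting Lemma 11 follow Ax's method [11] and the tower arguments of Risch [12]. See [13] for a general differential framework. We use both lemmas as tools and claim no priority for them. Finite differences of activations [14] and approximate multiplication gadgets [15] are classical. Flags are a known description of the local behavior of piece-wise linear functions [16].

## 7 Conclusion and Future Work

For bounded semialgebraic envelopes with finitely many actions, one can decide before training whether a piece-wise linear or gated NN can satisfy the specification. A negative answer means that the invariant must shrink or the controller class must grow.

**Future Work.** We have not characterized the envelopes implementable with sigmoid and threshold units alone, or with rational weights. The complexity of the two criteria also remains to be determined.

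## A Proofs

Besides Tarski's decision procedure, we use the following published results.

- **(F1)** A semialgebraic set is a finite disjoint union of Nash submanifolds, called cells, each Nash diffeomorphic to some $\mathbb R^j$ [17, Prop. 2.9.10].
- **(F2)** An open semialgebraic set is a finite union of sets $\{P_1>0,\dots,P_s>0\}$ with polynomials $P_i$ [17, Thm. 2.7.2].
- **(F3)** If $q,\mu$ are continuous semialgebraic functions on a compact semialgebraic set and $q$ vanishes wherever $\mu$ does, then $|q|^n\le C|\mu|$ for some $n\ge1$ and $C$ [17, Cor. 2.6.7].
- **(F4)** Let $\mathbb K\supseteq\mathbb C$ be a field and let $b_i\in\mathbb C$ be $\mathbb Q$-linearly independent. If $\sum b_i\,dx_i/x_i=df$ in the Kähler differentials $\Omega_{\mathbb K/\mathbb C}$, then all $x_i$ lie in $\mathbb C$ [18, Prop. 4].
- **(F5)** Algebraically independent field extensions of $\mathbb C$ are linearly disjoint over $\mathbb C$ [19, VIII §4].
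- **(F6)** On a fixed interval, $O(\log(1/\varepsilon))$ ReLU units approximate $x^2$ within $\varepsilon$ [20, Prop. 2].

### A.1 Proofs for Section 3

**Lemma 11.** Let $f_1,\dots,f_n:J\to\mathbb C$ and $y_1,\dots,y_m:J\to\mathbb R$ be analytic on an open interval, with $n+m\ge1$. Suppose that the $f_i$ are $\mathbb Q$-linearly independent modulo constants, the $y_j$ are nonconstant, and $y_i\ne\pm y_j$ for $i\neq j$. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(f_i,\,e^{f_i},\,y_j,\,\Phi(y_j):i\le n,\ j\le m\big)\ge n+m+1.$$

*Proof.* Let $\mathbb K$ be the fraction field of the analytic functions $J\to\mathbb C$, with derivation $D=d/dt$. Work in $\Omega_{\mathbb K/\mathbb C}$. Let $\iota$ be contraction with $D$, and let $\mathcal L=d\iota+\iota d$. Call a form *invariant* if $\mathcal L$ annihilates it.

We have $\mathcal L(x\alpha)=(Dx)\alpha+x\mathcal L\alpha$. Hence invariant forms that are independent over $\mathbb C$ are independent over $\mathbb K$: apply $\mathcal L$ to a shortest relation with one coefficient equal to 1.

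*Exponentials.* The forms $\omega(f)=de^f/e^f-df$ are additive in $f$, closed, and annihilated by $\iota$. So they are invariant. Let $\mathcal W$ be their $\mathbb C$-span, over all analytic $f$.

Suppose $\sum c_i\omega(f_i)=0$. Write $c_i=\sum_ln_{il}b_l$ with integers $n_{il}$ and $\mathbb Q$-independent $b_l$. By (F4), each $\exp(\sum_in_{il}f_i)$ is constant, so all $n_{il}$ vanish. Thus the $\omega(f_i)$ are independent. The same argument shows that $\omega(f)=0$ only for constant $f$.

*Gaussian integrals.* Put $P_j=\Phi(y_j)$, $G_j=\Phi'(y_j)$ and
$$\beta_j=\omega(-y_j^2/2)=dG_j/G_j+y_j\,dy_j,\qquad \alpha_j=dP_j-G_j\,dy_j-P_j\beta_j.$$
Then $\iota\alpha_j=0$ and $d\alpha_j=-\alpha_j\wedge\beta_j$, so $\alpha_j$ is invariant.

We claim that the $\alpha_j$ are independent modulo $\mathbb K\mathcal W$. Otherwise invariance gives a relation
$$\sum_{j\in S}c_j\alpha_j+\omega=0,\qquad c_j\in\mathbb C\setminus\{0\},\quad\omega\in\mathcal W.\tag{2}$$
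Take $S$ nonempty and minimal, say with $1\in S$. Applying $d$ gives $\sum c_j\alpha_j\wedge\beta_j=0$. Subtracting the wedge product of (2) with $\beta_1$ gives
$$\sum_{j\in S\setminus\{1\}}c_j\,\alpha_j\wedge(\beta_j-\beta_1)=\omega\wedge\beta_1.$$
By minimality, the $\alpha_j$ on the left are independent modulo $\mathbb K\mathcal W$. Hence $\beta_j=\beta_1$ for all $j\in S$, and $\omega\wedge\beta_1=0$. Since $\beta_1\neq0$, invariance gives $\omega=\kappa\beta_1$ with $\kappa\in\mathbb C$. Also $y_j^2=y_1^2+s_j$ with constants $s_j$, which are nonzero for $j\ne1$.

Put $Q=(\sum c_jP_j-\kappa)/G_1$ and $R=\sum c_je^{-s_j/2}y_j$. Then (2) becomes
$$dQ=dR+Q\,y_1\,dy_1.$$
Since $R$ is algebraic over $\mathbb C(y_1)$, the form $dQ$ is a multiple of $dy_1$. So $Q$ is algebraic over $\mathbb C(y_1)$ too, and $Q'-y_1Q=R'$, where the prime denotes $d/dy_1$.

Take the normalized trace to $\mathbb C(y_1)$ from a finite extension containing $Q$ and the $y_j$ with $j\in S$. It commutes with the derivation. For $j\neq1$, the element $y_j$ is the square root of a nonsquare, so its trace is zero. We obtain a rational function $Q_0$ with
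$$Q_0'-y_1Q_0=c_1\ne0.$$
A finite pole of $Q_0$ would give a pole on the left. A nonzero polynomial $Q_0$ would give a left side of positive degree. This contradiction proves the claim.

*Counting.* The $n+m$ forms $\omega(f_i)$ and $dP_j-G_j\,dy_j$ are therefore $\mathbb K$-independent. They lie in $\ker\iota$ and in the span of the differentials of the listed generators. That span is not contained in $\ker\iota$, and its dimension is the transcendence degree. ∎

**Proof of Lemma 5.** We process the nodes in order. We maintain an open ball $U$, an open interval $J$ with $\gamma(J)\subset U$, and a $\mathbb C$-algebra $\mathcal R$ of analytic functions $U\to\mathbb C$. Put
$$\mathcal M=\mathcal R+\mathcal Rz_1+\dots+\mathcal Rz_d,$$
and write $\bar f=f\circ\gamma|_J$. The induction hypothesis has two parts:

- All processed gates lie in $\mathcal R$, and all processed values lie in $\mathcal M$.
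- There are $f_1,\dots,f_n\in\mathcal M$ and real-valued $y_1,\dots,y_m\in\mathcal M$ with $e^{\pm f_i},\Phi(y_j)\in\mathcal R$ and $\operatorname{trdeg}\mathcal R\le n+m$. Their restrictions satisfy the independence conditions of Lemma 11.

Initially $\mathcal R=\mathbb C$ and both lists are empty.

*Restriction is injective on $\mathcal M$.* The field $E=\mathbb C(\bar z_1,\dots,\bar z_d)$ has transcendence degree 1, since $\gamma$ is Nash. Its compositum with $\operatorname{Frac}\bar{\mathcal R}$ has transcendence degree at least $n+m+1$. This follows from Lemma 11, and is trivial if $n+m=0$. Hence $\operatorname{trdeg}\bar{\mathcal R}=n+m=\operatorname{trdeg}\mathcal R$, and the two fields are algebraically independent.

A surjection between domains of the same finite transcendence degree is injective, so restriction is injective on $\mathcal R$. The functions $1,\bar z_1,\dots,\bar z_d$ are linearly independent over $\mathbb C$, because $\gamma$ is analytic and lies in no hyperplane. By (F5), they are linearly independent over $\bar{\mathcal R}$. This gives injectivity on $\mathcal M$.

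*Induction step.* Sums and products need no change. For a quotient, adjoin the inverse of the denominator. The other cases are as follows.

- **Exponential $e^f$ with $f\in\mathcal M$.** If $\bar f$ is a rational combination of the $\bar f_i$ plus a constant, the same relation holds on $U$ by injectivity. Then $e^{\pm f}$ are algebraic over $\mathcal R$, and we adjoin them. Otherwise append $f$ to the first list and adjoin $e^{\pm f}$. Taking $f=\sqrt{-1}\,y$ handles $\sin y$.
- **$\Phi(y)$.** If $\bar y$ is constant or equals some $\pm\bar y_j$, the same holds on $U$. Then $\Phi(y)\in\mathcal R$, using $\Phi(-x)=1-\Phi(x)$. Otherwise append $y$ to the second list and adjoin $\Phi(y)$.
- **Logarithm $f=\log x$ with $x\in\mathcal R$.** Suppose $a\bar f=\sum a_i\bar f_i+b$ for integers $a\ge1$, $a_i$ and a constant $b$. Then $x^a=e^b\prod e^{a_if_i}$ holds on $\gamma$, and hence on $U$. As $U$ is connected, $af-\sum a_if_i$ is constant, so $f\in\mathcal M$. If there is no such relation, append $f$ to the first list and adjoin $f$ and $1/x$.
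- **Threshold $\mathbf 1[y>0]$.** If $y\equiv0$ on $U$, the unit is constant. Otherwise injectivity gives a point of $\gamma(J)$ where $y\neq0$. Shrink $U$ and $J$ around it until the unit is constant. The identity theorem preserves the induction hypothesis.

At the end, all threshold units are constant on $U$, and so is the action. ∎

**Proof of Lemma 6.** Write $\sigma=\mathrm{GELU}$ and $\varphi=\Phi'$. Then
$$\sigma(y)-\sigma(-y)=y,\qquad\sigma''(y)=(2-y^2)\varphi(y),\qquad\sigma'''(y)=(y^3-4y)\varphi(y).$$
The first identity lets values pass through layers. Let $\mathcal A$ be the set of continuous functions $f$ on $Y$ for which some GELU network computes $\eta^k(f(z)+O(\eta))$, for some $k\ge1$. The network
$$\Pi(x,y)=\frac{\sigma(x+y)-\sigma(x)-\sigma(y)}{\sigma''(0)}=\int_0^x\!\!\int_0^y\frac{\sigma''(s+t)}{\sigma''(0)}\,dt\,ds$$
equals $xy\,(1+O(|x|+|y|))$ near zero. So $\mathcal A$ is closed under products. Applying $\Pi(\eta,\cdot)$ raises $k$ by one. Exponents can therefore be equalized, and $\mathcal A$ is closed under linear combinations.

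Finite differences with step $\eta$ show that $\sigma''(y+b)$ and $\sigma'''(y+b)$ lie in $\mathcal A$, for every coordinate $y$ and real $b$. Since $\varphi(y+b)\varphi(y-b)=e^{-b^2}\varphi(y)^2$, the set $\mathcal A$ contains
$$\varphi(y)^2\,\big(2-(y+b)^2\big)\big(2-(y-b)^2\big)$$
and
$$\varphi(y)^2\,\big((y+b)^3-4(y+b)\big)\big(2-(y-b)^2\big).$$
These are polynomials in $b$, so by interpolation their coefficients lie in $\mathcal A$. The coefficients of $b^4$ are $\varphi(y)^2$ and $-y\varphi(y)^2$.

Let $r\ge1$ bound the degrees of the $P_i$, and put $\psi=\prod_l\varphi(z_l)^{2r}$. Then each $\psi P_i$ lies in $\mathcal A$. Equalize the exponents, and use that $\psi$ has a positive minimum on $Y$. ∎

**Proof of Theorem 4.** The implication (2)⇒(1) is immediate.

*(1)⇒(3).* Suppose $K(L)$ is curved. By (F1), one of its cells lies in no hyperplane of $L$. Choose $\dim L+1$ affinely independent points in that cell, and pass a polynomial curve through their preimages in $\mathbb R^j$. Its image is a Nash arc in $K(L)$ that lies in no hyperplane of $L$.

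The restriction of a gated NN to $L$ is gated. By Lemma 5, it chooses a constant action $a$ near some point of this arc. That point lies in $\overline{B_a\cap L}$, so the NN violates the envelope.

*(3)⇒(2).* By induction on $\dim L$, we construct a controller of the required form that is correct on $X\cap L$. For a point, a constant action suffices.

Otherwise, let nonconstant affine functions $\ell_1,\dots,\ell_r$ on $L$ define hyperplanes covering $K(L)$. Sign tests detect these hyperplanes. On them, use the controllers given by induction. Put $\ell_0=1$ and $q=\min_{0\le l\le r}|\ell_l|$. It remains to treat points with $q>0$.

The open sets $L\setminus\overline{B_a\cap L}$ have union $L\setminus K(L)$. By (F2),
$$L\setminus K(L)=\bigcup_j\{z:\min_iP_{ji}(z)>0\},$$
where the $j$th set avoids $B_{a(j)}$ for some action $a(j)$. The function $\mu=\max(0,\max_j\min_iP_{ji})$ vanishes exactly on $K(L)$. On a closed ball $Y$ in $L$ containing $X\cap L$, (F3) gives $q^n\le C\mu$.

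The GELU network $s(x)=\sigma(x)+\sigma(-x)=x(2\Phi(x)-1)$ is even and satisfies $0<s(x)\le x^2$ for $x\neq0$. For a constant $\varepsilon>0$, let $\eta(z)=\varepsilon\,s^{\circ n}(q(z))$. Where $q>0$ on $Y$, we have $0<\eta\le\varepsilon C\mu$.

Apply Lemma 6 to all $P_{ji}$. For sufficiently small $\varepsilon$,
$$\left|\frac{G_{ji}(z,\eta(z))}{\eta(z)^k\psi(z)}-P_{ji}(z)\right|<\frac{\mu(z)}2$$
at all these points. Choose $j$ maximizing $\min_iG_{ji}(z,\eta(z))$. Then $\min_iP_{ji}(z)>0$, so $z\notin B_{a(j)}$.

It remains to avoid computing the minimum $q$. Build one copy of the networks $G_{ji}$ for each step size $\varepsilon s^{\circ n}(\ell_l)$. The signs of the functions $\ell_l\pm\ell_{l'}$ determine which copy to use. The signs of differences of its outputs determine $j$.

*Decidability.* We claim that a semialgebraic set $K\subseteq L$ lies in finitely many hyperplanes of $L$ if and only if:

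$(*)$ The points of $K$ that have a neighborhood in $K$ lying in one hyperplane of $L$ are dense in $K$.

If finitely many closed sets cover a nonempty open subset of $K$, one of them has interior there. This gives necessity.

For sufficiency, decompose $K$ by (F1). Every nonempty open subset of $K$ contains a smaller one inside the closure of a single cell. Cells are open in their closures, so the cells with interior in $K$ have dense union. By $(*)$, each of these cells has an open part in a hyperplane. By analyticity, the whole cell lies in that hyperplane. Taking closures covers $K$.

Condition $(*)$ for $K(L)$ is first-order over the reals, uniformly in parameters for $L$. Quantifying over these parameters in each dimension expresses (3) as a sentence of real arithmetic. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 8.** *Necessity.* An affine function has constant sign on $F_\varepsilon$ for small $\varepsilon$, because its first nonzero term in the order $1,t_1,\dots,t_r$ dominates. A piece-wise linear controller therefore chooses a constant action $a$ on some $F_\varepsilon$. If it implements the envelope, then $F_\varepsilon\cap B_a=\emptyset$.

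*Sufficiency.* Choose a suitable $\varepsilon(F)$ and action for every flag. Each $F_{\varepsilon(F)}$ is defined by finitely many affine sign conditions. It suffices to show that finitely many of these sets cover $X$.

If they do not, some ultrafilter on $X$ contains every set $X\setminus F_{\varepsilon(F)}$. All limits below are along this ultrafilter. Let $p=\lim z$, which exists because $X$ is bounded. Given $e_1,\dots,e_j$, let $\rho_j(z)$ be the component of $z-p$ orthogonal to them. Stop if $\{\rho_j=0\}$ belongs to the ultrafilter. Otherwise put $e_{j+1}=\lim\rho_j/\|\rho_j\|$.

After at most $I$ steps this gives a flag $F$. For $t_j=\langle z-p,e_j\rangle$, we have $t_j/\|\rho_{j-1}\|\to1$ and $\|\rho_j\|/\|\rho_{j-1}\|\to0$. Thus all $t_j$ are positive on a set in the ultrafilter, $t_1\to0$, and $t_{j+1}/t_j\to0$. Hence $X\cap F_{\varepsilon(F)}$ belongs to the ultrafilter, a contradiction.

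*Decidability.* The criterion is a sentence of real arithmetic.

*Strictness.* On $X=(0,1]\times[0,1]$, allow action 1 where $y>x^2$ and action 2 where $y<2x^2$. For the flag $F=(0;e_x,e_y)$, every $F_\varepsilon$ contains both $(x,x^2)\in B_1$ and $(x,2x^2)\in B_2$ for small $x$. So the flag criterion fails. The seam of the plane is the origin. The seam of a line is finite, since $B_1$ and $B_2$ are disjoint and semialgebraic. So no seam is curved. ∎

### A.3 Proofs for Section 5

Write $n_\pm$ and $H_\pm$ for the strongest climb and descent. Whenever an advisory is allowed, so is the strongest one of the same sense. Define the margins
$$m_+=H_+(v,\tau)-h-u\tau-h_p,\qquad m_-=h+u\tau-H_-(v,\tau)-h_p.$$
Their sum $\Gamma=H_+-H_--2h_p$ depends only on $(v,\tau)$.

If $n_+(v,t)\ge u\ge n_-(v,t)$ for all $t\ge\tau$, then (1) need only be checked at $t=\tau$. In that case,
$$\text{the strongest advisory of sense }\pm\text{ is allowed}\iff m_\pm>0.\tag{3}$$
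This applies in level flight whenever $|v|\le V$ and $\tau\ge V/A$. All scenarios have $V/A<6<\tau^*$.

Weak scenarios have $V^2<Ah_p$ and $\tau^*=h_p/V+V/A>2V/A$. Strong scenarios have $V^2>Ah_p$ and $\tau^*=2\sqrt{h_p/A}<2V/A$.

**Proof of Theorem 9(a).** *The arc.* Put $\delta=V-v$. For small $\delta>0$ and $\tau$ near $\tau^*$,
$$H_+=V\tau-\frac{\delta^2}{2A},\qquad H_-=\begin{cases}-V\tau+(2V-\delta)^2/(2A)&\text{(weak)},\\ (V-\delta)\tau-A\tau^2/2&\text{(strong)}.\end{cases}\tag{4}$$
Solving $\Gamma=0$ gives
$$\tau(\delta)=\begin{cases}\tau^*-\delta/A+\delta^2/(2AV)&\text{(weak)},\\ \big(\sqrt{4Ah_p+2\delta^2}-\delta\big)/A&\text{(strong)}.\end{cases}$$
Let $u=0$ in level flight and $u=\delta^3$ in general flight. Define a Nash arc $\gamma(\delta)$ by
$$v=V-\delta,\qquad\tau=\tau(\delta),\qquad h=V\tau-\frac{\delta^2}{2A}-h_p-u\tau.$$
On this arc, $m_+=m_-=0$. For small $\delta>0$, the arc lies in the interior of the input range, because $\tau_0<\tau^*$. Also (3) holds near it, because $n_+(V,\tau^*)>0>n_-(V,\tau^*)$.

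*The arc lies in no hyperplane.* In level flight, the constants and the coordinates span the same space as $1,\delta,\tau(\delta),\delta^2$. These functions are independent in strong scenarios, where $\tau(\delta)$ is not a rational function.

In general flight, the corresponding functions are
$$1,\quad\delta,\quad\tau(\delta),\quad\delta^3,\quad\delta^2/(2A)+\delta^3\tau(\delta).$$
In weak scenarios, they are polynomials of degrees $0,1,2,3,5$. In strong scenarios, the polynomial multiplying $\tau(\delta)$ in any linear relation must vanish. This eliminates the third and fifth functions, and the other three are independent.

By Lemma 5, a gated NN issues one fixed advisory $a$ on a neighborhood $U$ of some point of $\gamma$. Shrink $U$ so that it lies in the range, (3) holds, $0<v<V$, and
$$\int_0^{\min(T,\tau)}\min(V-v,At)\,dt\ge\kappa$$
for a constant $\kappa>0$.

*The collision.* Start in $U$. Under the permitted later advisories, the pilot's speed satisfies $|v(t)|\le V$ and $|v'(t)|\le A$. Hence $n_-(v,t)\le v(t)\le n_+(v,t)$. The relative altitude $h_f$ at time $\tau$ satisfies
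$$h_p+h_f=-m_++\int_0^\tau\big(n_+-v(t)\big)\,dt,\qquad h_p-h_f=-m_-+\int_0^\tau\big(v(t)-n_-\big)\,dt.$$
Both integrands are nonnegative.

Suppose $a$ is COC or has downward sense. Then $v(t)\le v$ for $t\le T$, so the first integral is at least $\kappa$. Consider the open set
$$U\cap\{0<m_+<\kappa,\ m_-<0\}.$$
It is nonempty, as one sees by lowering $h$ slightly from the point of $\gamma$. On this set the strongest climb is allowed and $a$ is not. Both $h_p+h_f$ and $h_p-h_f$ are positive, so an NMAC occurs.

If $a$ has upward sense, the second integral is at least $\kappa$. The same argument applies to $U\cap\{0<m_-<\kappa,\ m_+<0\}$. ∎

**Proof of Theorem 9(b).** Put $\lambda=\tau^*-h_p/V$. Use only the two strongest advisories, as follows:

- If $v\ge V$, climb when $V\tau-h>h_p$. Otherwise descend.
- If $v\le-V$, descend when $V\tau+h>h_p$. Otherwise climb.
- If $|v|<V$, climb when $h\le\lambda v$. Otherwise descend.

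The first two tests are exactly condition (1) for the tested advisory. If such a test fails at a controllable state, the opposite advisory is allowed. Now let $|v|<V$. For $t\ge V/A$, the function $H_+$ increases in $t$ and $H_-$ decreases.

*Strong scenarios, with $\tau\ge\tau^*$.* The function $H_+(\cdot,\tau^*)$ is concave and not affine on $[-V,V]$. Its endpoint values are $-V\tau^*+2h_p$ and $V\tau^*$, which agree with $\lambda v+h_p$. Hence
$$H_+(v,\tau)\ge H_+(v,\tau^*)>\lambda v+h_p.$$
Since $H_-(v,t)=-H_+(-v,t)$, also $H_-(v,\tau)<\lambda v-h_p$. The chosen advisory therefore has positive margin.

*Weak scenarios.* Here $\lambda=V/A$. Put $\tau_1=(V+|v|)/A$. For $\tau\ge\tau_1$, both nominal trajectories have reached their target speeds, and $m_+-m_-=2(\lambda v-h)$. The rule picks the larger margin, which is positive at controllable states.

For $\tau<\tau_1$, an allowed advisory still has positive margin when $\tau$ is increased to $\tau_1$. At that value,
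$$m_++m_-=\frac{2V^2-(V-|v|)^2}{A}-2h_p<0.$$
So it is the advisory with the larger margin at $\tau_1$. The rule picks it, because the test does not depend on $\tau$. ∎

**Proof of Theorem 9(c).** Let $w=1$ if $v\ge0$ and $w=-1$ otherwise. Since $\tau\ge V/A$, the strongest advisory of sense $w$ is allowed exactly when
$$V\tau-\frac{\operatorname{ReLU}(V-|v|)^2}{2A}-wh>h_p.\tag{5}$$
Issue it if (5) holds, and issue the opposite one otherwise. The tests for $w=1$ and $w=-1$ share one square. ∎

**Proof of Theorem 10.** *Lower bounds.* Take the level-flight arc $\gamma$ from the proof of Theorem 9(a). It is analytic and lies in no plane, so $\det(\gamma',\gamma'',\gamma''')\neq0$ on some compact interval $J$ of positive length.

For $\delta\in J$, lowering or raising the $h$-coordinate of $\gamma(\delta)$ by $2\varepsilon$ gives the margins $(2\varepsilon,-2\varepsilon)$ and $(-2\varepsilon,2\varepsilon)$. An $\varepsilon$-safe controller acts differently at these two states. So one of its affine functions $\ell$, normalized to unit gradient, satisfies $|\ell(\gamma(\delta))|\le2\varepsilon$.

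By compactness, $\max_{1\le j\le3}|(\ell\circ\gamma)^{(j)}|\ge b>0$ on $J$, uniformly in $\ell$. These derivatives are also uniformly Lipschitz. Split $J$ into a fixed number of intervals so that, on each, one of them has absolute value at least $b/2$ throughout.

Suppose this is the $j$th derivative, and $\{|\ell\circ\gamma|\le2\varepsilon\}$ has measure $\xi>0$ in that interval. This set contains $j+1$ points at mutual distance at least $\xi/(2j)$. Their divided difference is $O(\varepsilon/\xi^j)$. By the mean value theorem, its absolute value is at least $b/(2\,j!)$. Thus $\xi=O(\varepsilon^{1/3})$.

Covering $J$ therefore needs $\Omega(\varepsilon^{-1/3})$ hyperplanes. An NN with $N$ ReLU and threshold units uses fewer than $2^N$, since the argument of its $i$th unit is one of at most $2^{i-1}$ affine functions. Hence $N=\Omega(\log(1/\varepsilon))$.

*Upper bound on units.* Using (F6) and a constant shift, replace the square in (5) by an overestimate with error at most $2A\varepsilon$. If the modified test passes, the advisory is allowed. If it fails, sense $w$ has margin at most $\varepsilon$. At every state covered by $\varepsilon$-safety, the opposite advisory is then allowed.

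*Upper bound on hyperplanes.* For $|v|\ge V$, use the exact tests from Theorem 9(b). By symmetry, it remains to treat $(v,\tau)\in Z=[0,V]\times[6,40]$. Put $M=(H_++H_-)/2$, so that $m_\pm=\Gamma/2\pm(M-h)$.

The rule "climb exactly when $h\le\theta(v,\tau)$" is $\varepsilon$-safe if
$$|\theta-M|<\tfrac12\max(|\Gamma|,\varepsilon).\tag{6}$$
Indeed, $m_+\le0$ and $m_->\varepsilon$ imply $h-M\ge\frac12\max(|\Gamma|,\varepsilon)$, so the rule descends. The other case is symmetric.

The function $\Gamma$ increases in $\tau$. It is even and concave in $v$, so it is nondecreasing in $\delta$ on $Z$. Formula (4) holds on $Z_0=Z\cap\{\delta\le2,\ \tau\le7\}$. Evaluating it at $(\delta,\tau)=(2,6)$ and $(0,7)$ shows that $\Gamma>4$ outside $Z_0$.

Regard $M$ and $\Gamma$ as the quadratic polynomials in $(\delta,\tau)$ given by (4). For $s\in[0,2]$, the curve $\Gamma=0$ has tangent $e_s=(1,(\chi-1)/A)$ at $x_s=(s,\tau(s))$, where
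$$\chi=2s/\sqrt{4Ah_p+2s^2}<0.1.$$
The quadratic parts of $M$ and $\Gamma$ take the values $-\chi^2/(4A)$ and $-(2-\chi^2)/(2A)$ at $e_s$. So there is $\nu_s\in[0,1/4]$ for which the quadratic part of $M-\nu_s\Gamma$ vanishes at $e_s$. Let $\theta_s$ be the first-order Taylor polynomial of $M-\nu_s\Gamma$ at $x_s$.

Let $x=(\delta,\tau)\in Z_0$ with $|\delta-s|\le\Delta\le1$. The derivative $\partial_\tau\Gamma=\delta+A\tau$ is bounded away from zero between $\tau$ and $\tau(\delta)$. Hence
$$x-x_s=(\delta-s)e_s+(0,r),\qquad r=O(\Delta^2+|\Gamma(x)|).$$
The Taylor remainder is $O(\Delta|r|+r^2)$, so
$$|\theta_s-M|\le|\Gamma|/4+O\big(\Delta^3+\Delta|\Gamma|+\Gamma^2\big).$$
For small constants $b_0\in(0,4)$ and $b_1>0$, and all small $\varepsilon$, this gives (6) whenever $|\Gamma|\le b_0$ and $\Delta=b_1\varepsilon^{1/3}$.

Finally, divide $Z$ into a fixed grid on whose cells both $M$ and $\Gamma$ vary by less than $b_0/4$. On a cell where $|\Gamma|\ge b_0/2$ throughout, any one value of $M$ on that cell is a constant $\theta$ satisfying (6). Every other cell lies in $Z_0\cap\{|\Gamma|\le b_0\}$. Cut these cells into $\delta$-strips of width at most $\Delta$, and use one $\theta_s$ per strip. This takes $O(\varepsilon^{-1/3})$ hyperplanes in total. ∎
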